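# THE FIXED POINT PROPERTY AND THE EXISTENCE OF MINIMIZERS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Hadamard spaces, bounded or not, on which every nonexpansive self-mapping has a fixed point. They are exactly the spaces on which every proper lower semicontinuous convex function has a minimizer and in which no closed convex subset has a constant horofunction. The second condition is redundant if closed convex hulls of finite sets are compact. It is also redundant in finite telescopic dimension, where the fixed point property is equivalent to the absence of geodesic rays. As an application, the fixed point property is preserved by the product of two Hadamard spaces.

2020 *Mathematics Subject Classification.* 47H10, 47H09, 52A41, 53C23.

*Key words and phrases.* Convex function, fixed point property, Hadamard space, horofunction, minimizer, proximal point algorithm, Ray's theorem.

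## 1. Introduction

Let $X$ be a Hadamard space and $\Gamma_0(X)$ the set of proper lower semicontinuous convex functions of $X$ into $]-\infty,\infty]$. For $f\in\Gamma_0(X)$, Jost [12] and Mayer [21] studied the resolvent
$$J_fx=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac12d(y,x)^2\Big\}.$$
This mapping is nonexpansive, and its fixed point set is
$$\mathcal F(J_f)=\operatorname*{argmin}_Xf.\tag{1.1}$$
Kimura and Kohsaka showed that two modified proximal point algorithms detect whether this set is empty.

**Theorem 1.1** ([14, Theorems 4.2 and 5.1]). *Let $X$ be a Hadamard space, $f\in\Gamma_0(X)$, $v,x_1,y_1\in X$, $\alpha_n\in[0,1[$ and $\lambda_n>0$. Put*
$$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)J_{\lambda_nf}x_n,\qquad y_{n+1}=\alpha_nv\oplus(1-\alpha_n)J_{\lambda_nf}y_n.$$
*If $\sum_n(1-\alpha_n)\lambda_n=\infty$, then $f$ has a minimizer exactly when $\{J_{\lambda_nf}x_n\}$ is bounded. If $\lambda_n\to\infty$, then $f$ has a minimizer exactly when $\{J_{\lambda_nf}y_n\}$ is bounded.*

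In some unbounded spaces these sequences are bounded for every $f$. We say that $X$ has the *minimization property* if every $f\in\Gamma_0(X)$ has a minimizer, and the *fixed point property* if every nonexpansive mapping of $X$ into itself has a fixed point. By (1.1), the second property implies the first. Bounded Hadamard spaces have both [16]. For unbounded spaces there are two classical and quite different answers.

**Theorem 1.2** (Ray [25]). *A nonempty closed convex subset of a real Hilbert space has the fixed point property if and only if it is bounded.*

Shorter proofs were given by Sine [26] and Kohsaka [18].

**Theorem 1.3** (Piątek [23, Theorem 4.1]). *A nonempty closed convex subset of a complete $\mathrm{CAT}(\kappa)$ space with $\kappa<0$ has the fixed point property if and only if it contains no geodesic ray.*

The cases of the real Hilbert ball and of $\mathbb R$-trees go back to [9] and [6]. For the Gromov hyperbolic setting, see [11, 24]. Espínola and Piątek [7] studied the problem in general Hadamard spaces and extended Theorem 1.2 under an additional geometric assumption; see also [19].

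Neither criterion is valid in general. Segments of lengths $1,2,3,\dots$ glued at one endpoint form an unbounded space with the fixed point property. On the other hand, the cube
$$Q=\{q\in\ell^2:0\le q_n\le1\text{ for all }n\}\tag{1.2}$$
contains no ray and does not have the property. To our knowledge, no criterion covering all Hadamard spaces has been available.

This paper gives such a criterion. Call a nonempty closed convex set $K$ *equidistant at infinity* if each finite subset of $K$ is almost equidistant from arbitrarily remote points of $K$. This means that $K$ has a constant horofunction; the precise definition is in Section 3. Our first main result, Theorem 4.2, holds in every Hadamard space $X$:

> $X$ has the fixed point property if and only if it has the minimization property and none of its closed convex subsets is equidistant at infinity.

It follows that the fixed point property is preserved by products (Corollary 4.3).

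Our second main result, Theorem 5.1, assumes that closed convex hulls of finite sets are compact. It states that the fixed point property is then *equivalent* to the minimization property. In such spaces, a single nonexpansive mapping without fixed points forces the existence of a convex function without minimizers. In spaces of finite telescopic dimension, both properties are equivalent to the absence of rays (Theorem 5.4). We do not know whether the two properties agree in every Hadamard space. By Theorem 5.1, a space in which they differ would answer negatively a question on convex hulls that goes back to Gromov [10]; see [2, Problem 3.5].

The sufficiency part of Theorem 4.2 combines Kirk's minimal invariant sets [15] with a horofunction argument of the kind found in [4, 8, 13]. The main work is the necessity part. From a constant horofunction we build an approximate nonexpansive retraction of $X$ onto a copy of $Q$, without using any convex hull. The role of this copy resembles that of the asymptotically isometric copies of $\ell^1$ used by Dowling and Lennard [5].

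## 2. Preliminaries

In what follows, $X$ is a Hadamard space, that is, a nonempty complete CAT(0) space, with metric $d$. We write $[x,y]$ for the geodesic segment between $x$ and $y$, and $\alpha x\oplus(1-\alpha)y$ for its point at distance $(1-\alpha)d(x,y)$ from $x$. The closed ball with center $c$ and radius $r\ge0$ is $B(c,r)$. The closed convex hull of $F$ is $\overline{\operatorname{co}}\,F$, and $d(x,F)=\inf_{y\in F}d(x,y)$. The set $Q$ in (1.2) carries the metric of $\ell^2$.

The following facts can be found in [1, 3]. For $x,x',y,y',z\in X$ and $\alpha\in[0,1]$,
$$d\big(\alpha x\oplus(1-\alpha)y,\ \alpha x'\oplus(1-\alpha)y'\big)\le\alpha d(x,x')+(1-\alpha)d(y,y')\tag{2.1}$$
and
$$d\big(\tfrac12x\oplus\tfrac12y,z\big)^2\le\tfrac12d(x,z)^2+\tfrac12d(y,z)^2-\tfrac14d(x,y)^2.\tag{2.2}$$
If $C$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex, the metric projection $P_C$ is nonexpansive, and
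$$d(x,C)^2+d(P_Cx,y)^2\le d(x,y)^2\qquad(x\in X,\ y\in C).\tag{2.3}$$
If $X$ has the fixed point property, then so does $C$, since $T\colon C\to C$ has the same fixed points as $TP_C$.

**Lemma 2.1** ([1, Proposition 2.1.16]). *A downward directed family of nonempty bounded closed convex subsets of $X$ has nonempty intersection.*

The minimization property says that boundedness can be omitted here. Condition (iv) below is the compactness of $X$ in the convex topology of Monod [22].

**Lemma 2.2.** *The following are equivalent.*

(i) *$X$ has the minimization property;*

(ii) *every convex $1$-Lipschitz real function on $X$ has a minimizer;*

(iii) *every decreasing sequence of nonempty closed convex subsets of $X$ has nonempty intersection;*

(iv) *every downward directed family of such subsets has nonempty intersection.*

*Proof.* Fix $o\in X$. Clearly (i) implies (ii). Applying (iv) to sublevel sets gives (i).

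Assume (ii), and let $\{C_n\}$ be as in (iii). The function
$$f(x)=\sum_{n=1}^\infty2^{-n}\big(d(x,C_n)-d(o,C_n)\big)$$
is convex and $1$-Lipschitz. Suppose that $x\notin C_m$, and put $y=P_{C_m}x$. Then $d(y,C_n)=0$ for $n\le m$. For $n>m$ we have $d(y,C_n)\le d(x,C_n)$, because $P_{C_m}$ is nonexpansive and fixes each point of $C_n$. Hence $f(y)<f(x)$. A minimizer of $f$ therefore belongs to every $C_m$, which proves (iii).

Assume (iii), let $\mathcal C$ be as in (iv), and put $r=\sup_{C\in\mathcal C}d(o,C)$. There is a decreasing sequence $\{C_n\}$ in $\mathcal C$ with $d(o,C_n)\to r$. It has a common point, so $r<\infty$. Lemma 2.1, applied to the nonempty sets $C\cap B(o,r)$, gives (iv). □

## 3. Fundamental properties of radial mappings and horofunctions

The mappings constructed in Section 4 move points along geodesics toward a center. Their Lipschitz estimates come from one comparison inequality.

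**Lemma 3.1.** *Let $c,x,x'\in X$, $u\in[c,x]$ and $u'\in[c,x']$. Then*
$$d(u,u')^2-\big(d(c,u)-d(c,u')\big)^2\le d(x,x')^2-\big(d(c,x)-d(c,x')\big)^2.\tag{3.1}$$

*Proof.* Both sides vanish if $x=c$ or $x'=c$. Otherwise, let $\theta$ be the angle at the vertex corresponding to $c$ in a comparison triangle for $c,x,x'$. The right side of (3.1) equals $2d(c,x)d(c,x')(1-\cos\theta)$. By the CAT(0) inequality, the left side is at most $2d(c,u)d(c,u')(1-\cos\theta)$. □

**Corollary 3.2.** *If $B=B(c,r)$, then*
$$d(P_Bx,P_Bx')^2+\big(d(x,B)-d(x',B)\big)^2\le d(x,x')^2\qquad(x,x'\in X).\tag{3.2}$$

*Proof.* Put $b=\min\{d(c,x),r\}$ and $s=d(x,B)=d(c,x)-b$, and define $b',s'$ from $x'$ in the same way. The point $P_Bx$ lies on $[c,x]$ at distance $b$ from $c$. Both $b$ and $s$ are nondecreasing functions of $d(c,x)$, so $(b-b')(s-s')\ge0$. Thus
$$\big(d(c,x)-d(c,x')\big)^2\ge(b-b')^2+(s-s')^2,$$
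and (3.1) gives the result. □

Let $K$ be a nonempty closed convex subset of $X$ and $o\in K$. A *horofunction of $K$* is a function on $K$ of the form
$$h(y)=\lim_i\big(d(y,x_i)-d(o,x_i)\big),\tag{3.3}$$
where $\{x_i\}$ is a net **in $K$** such that $d(o,x_i)\to\infty$. Limits along ultrafilters are included. Every horofunction is convex and $1$-Lipschitz, and it vanishes at $o$.

We say that $K$ is *equidistant at infinity* if, for every nonempty finite set $F\subset K$ and all $\varepsilon,L>0$, there exists $x\in K$ such that
$$d(x,F)\ge L\quad\text{and}\quad d(x,y)\le d(x,F)+\varepsilon\quad(y\in F).\tag{3.4}$$
This holds if and only if the zero function is a horofunction of $K$. For the only if part, index the points $x$ by the triples $(F,\varepsilon,L)$. The if part is immediate from (3.3).

**Lemma 3.3.** *If $K$ is equidistant at infinity, then (3.4) can be achieved for every nonempty compact set $F\subset K$.*

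*Proof.* Apply the definition to a finite $\varepsilon/3$-net in $F$, with $\varepsilon/3$ and $L+\varepsilon$ in place of $\varepsilon$ and $L$. □

For $E\subset X$, let $E^*$ be the union of the segments $[y,y']$ with $y,y'\in E$. By (2.1), $E^*$ is compact when $E$ is compact.

**Lemma 3.4.** *Let $E\subset X$ be nonempty, $x\in X$ and $\varepsilon\in\,]0,1]$. Suppose that $R=d(x,E^*)\ge1$ and that $d(x,y)\le R+\varepsilon$ for all $y\in E$. For $y\in E$ and $t\in[0,1]$, let $\sigma^ty$ be the point of $[x,y]$ at distance $R-t$ from $x$. Then, for $y,y'\in E$ and $t,t'\in[0,1]$,*
$$d(\sigma^ty,\sigma^{t'}y')^2\le d(y,y')^2+(t-t')^2,\tag{3.5}$$
$$d(\sigma^ty,y)\le t+\varepsilon,\tag{3.6}$$
$$d(\sigma^1y,\sigma^1y')\ge d(y,y')-2\sqrt{3\varepsilon}.\tag{3.7}$$

*Proof.* Lemma 3.1 gives (3.5), and (3.6) follows from $d(\sigma^ty,y)=d(x,y)-R+t$.

Put $S=[y,y']$. Since $d(x,S)\ge R$ and $d(x,\sigma^1y)=R-1$, we have $d(\sigma^1y,S)\ge1$. By (2.3) and (3.6),
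$$d(P_S\sigma^1y,y)^2\le(1+\varepsilon)^2-1\le3\varepsilon.$$
The same estimate holds for $y'$. Since $P_S$ is nonexpansive, (3.7) follows. □

The last lemma of this section is needed only for products. It is related to the splitting theorem of Lytchak and Schroeder [20], but has a short direct proof. A function is *affine* if it and its negative are both convex.

**Lemma 3.5.** *A bounded affine horofunction of $K$ is identically zero.*

*Proof.* Let $h$ be given by (3.3), and suppose that its least Lipschitz constant $M$ is positive. Given $\kappa\in\,]0,1[$, choose $p,q\in K$ with $l=d(p,q)>0$ and $h(q)-h(p)\ge\kappa Ml$. Let $w_i$ be the projection of $p$ onto $[q,x_i]$. By (2.3),
$$d(p,w_i)^2+d(w_i,q)^2\le l^2\quad\text{and}\quad d(p,x_i)\ge d(w_i,x_i)=d(q,x_i)-d(q,w_i).$$
Since $h$ is affine and bounded,
$$|h(w_i)-h(q)|\le\frac{l}{d(q,x_i)}|h(x_i)-h(q)|\to0.$$
Hence $\liminf_id(p,w_i)\ge\kappa l$, and so
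$$\kappa Ml\le h(q)-h(p)\le\limsup_id(q,w_i)\le l\sqrt{1-\kappa^2}.$$
Letting $\kappa\uparrow1$ contradicts $M>0$. □

## 4. A characterization of the fixed point property

We begin with the construction on which the necessity part rests.

**Theorem 4.1.** *Let $K$ be a closed convex subset of a Hadamard space $X$ which is equidistant at infinity, and let $\delta\in\,]0,1]$. Then there exist nonexpansive mappings $\iota\colon Q\to K$ and $\pi\colon X\to Q$ such that*
$$\big|\pi(\iota q)_n-q_n\big|\le\delta2^{-n}\qquad(q\in Q,\ n\in\mathbb N).\tag{4.1}$$

*Proof.* Put
$$\varepsilon_n=\frac{\delta^416^{-n}}{100}\quad\text{and}\quad\gamma_n=\frac{\delta^24^{-n}}8.$$
Since $2\sqrt{3\varepsilon_m}\le\frac38\delta^24^{-m}$, we have
$$\sum_{m>n}2\sqrt{3\varepsilon_m}\le\gamma_n,\qquad\sum_{m>n}\sqrt{2\gamma_m}=\delta2^{-n-1},\qquad\gamma_n\le\delta2^{-n-1}.\tag{4.2}$$

*Step 1: the centers.* Fix $o\in K$ and put $E_0=\{o\}$. Suppose that a compact set $E_{n-1}\subset K$ has been defined. By Lemma 3.3, there exists $x_n\in K$ such that
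$$R_n=d(x_n,E_{n-1}^*)\ge1\quad\text{and}\quad d(x_n,y)\le R_n+\varepsilon_n\quad(y\in E_{n-1}^*).$$
Let $\sigma_n^t\colon E_{n-1}\to K$ be the mappings associated with $x_n$ in Lemma 3.4, and put
$$E_n=E_{n-1}\cup\{x_n\}\cup\{\sigma_n^ty:y\in E_{n-1},\ t\in[0,1]\}.$$
This set is compact by (3.5), so the induction continues.

*Step 2: the mapping $\iota$.* For $q\in Q$, define
$$\iota_0q=o,\qquad\iota_nq=\sigma_n^{q_n}(\iota_{n-1}q)\in E_n.$$
By (3.5) and induction,
$$d(\iota_Nq,\iota_Nq')^2\le\sum_{n=1}^N(q_n-q'_n)^2.\tag{4.3}$$
Let $M>N$, and let $q'$ be obtained from $q$ by replacing all coordinates after the $N$th with zero. Then (3.6) gives $d(\iota_Mq',\iota_Nq)\le\sum_{m>N}\varepsilon_m$. Together with (4.3), this yields
$$d(\iota_Mq,\iota_Nq)\le\Big(\sum_{m>N}q_m^2\Big)^{1/2}+\sum_{m>N}\varepsilon_m.$$
Thus $\iota q=\lim_N\iota_Nq$ exists in $K$, and $\iota$ is nonexpansive by (4.3).

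*Step 3: finitely many coordinate functions.* Fix $N\in\mathbb N$. For $0\le n\le N$, put
$$\tau_n=\sigma_N^1\circ\dots\circ\sigma_{n+1}^1\colon E_n\to E_N,$$
where $\tau_N$ is the identity. By (3.5), (3.7) and (4.2),
$$d(y,y')-\gamma_n\le d(\tau_ny,\tau_ny')\le d(y,y')\qquad(y,y'\in E_n).\tag{4.4}$$
For $1\le n\le N$, let $B_n=B(\tau_nx_n,R_n-1)$. Given $x\in X$, project it onto these balls in reverse order, and record the lengths of the steps:
$$z_N=x,\qquad z_{n-1}=P_{B_n}z_n,\qquad p_n^N(x)=1-d(z_n,B_n)\qquad(n=N,\dots,1).$$
Let $z_n'$ be the points obtained from another point $x'\in X$. Corollary 3.2 gives
$$\big(p_n^N(x)-p_n^N(x')\big)^2\le d(z_n,z_n')^2-d(z_{n-1},z_{n-1}')^2.$$
Summing over $n$, we obtain
$$\sum_{n=1}^N\big(p_n^N(x)-p_n^N(x')\big)^2\le d(x,x')^2\qquad(x,x'\in X).\tag{4.5}$$

*Step 4: these functions recover the coordinates.* We claim that
$$\big|p_n^N(\iota_Nq)-q_n\big|\le\delta2^{-n}\qquad(q\in Q,\ 1\le n\le N).\tag{4.6}$$
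Let $z_n$ be the points obtained from $x=\iota_Nq$, and put $u_n=\tau_n(\iota_nq)$ for $0\le n\le N$. Then $u_N=z_N$.

Fix $n\in\{1,\dots,N\}$ and write $w=\iota_{n-1}q$. We have
$$u_n=\tau_n(\sigma_n^{q_n}w)\quad\text{and}\quad u_{n-1}=\tau_n(\sigma_n^1w).$$
The points $\sigma_n^{q_n}w$ and $\sigma_n^1w$ lie on $[x_n,w]$, at distances $R_n-q_n$ and $R_n-1$ from $x_n$. These two points and $x_n$ belong to $E_n$. Hence (4.4) shows that $u_{n-1}\in B_n$ and
$$1-q_n-\gamma_n\le d(u_n,B_n)\le d(u_n,u_{n-1})\le1-q_n.\tag{4.7}$$
By (2.3) and (4.7),
$$d(P_{B_n}u_n,u_{n-1})^2\le d(u_n,u_{n-1})^2-d(u_n,B_n)^2\le2\gamma_n.$$
Since $P_{B_n}$ is nonexpansive, it follows that
$$d(z_{n-1},u_{n-1})\le d(z_n,u_n)+\sqrt{2\gamma_n}.$$
Starting from $u_N=z_N$ and using (4.2), we get $d(z_n,u_n)\le\delta2^{-n-1}$. Combining this with (4.7) gives
$$\big|d(z_n,B_n)-(1-q_n)\big|\le\delta2^{-n-1}+\gamma_n\le\delta2^{-n},$$
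which is (4.6).

*Step 5: the mapping $\pi$.* Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. For fixed $n$ and $x$, the sequence $\{p_n^N(x)\}_{N\ge n}$ is bounded, by (4.5), (4.6) with $q=0$, and the convergence of $\{\iota_N0\}$. Let $\pi(x)_n$ be the point of $[0,1]$ nearest to $\lim_{N\to\mathcal U}p_n^N(x)$. By (4.5),
$$\sum_{n=1}^\infty\big(\pi(x)_n-\pi(x')_n\big)^2\le d(x,x')^2.\tag{4.8}$$
Each $p_n^N$ is $1$-Lipschitz and $\iota_Nq\to\iota q$, so (4.6) gives (4.1). In particular, $\pi(\iota0)\in\ell^2$. It now follows from (4.8) that $\pi$ is a nonexpansive mapping of $X$ into $Q$. □

We can now prove the first main result.

**Theorem 4.2.** *For every Hadamard space $X$, the following are equivalent.*

(i) *$X$ has the fixed point property;*

(ii) *$X$ has the minimization property, and no nonempty closed convex subset of $X$ is equidistant at infinity;*

(iii) *$X$ has the minimization property, and there are no nonexpansive mappings $\iota\colon Q\to X$ and $\pi\colon X\to Q$ satisfying (4.1) with $\delta=1$.*

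*Proof.* We first show that (i) implies (iii). The minimization property follows from (1.1). Suppose that mappings $\iota$ and $\pi$ as in (iii) exist. Following the idea of Sine [26], we translate and project back onto $Q$:
$$(Sq)_n=\min\{1,\,q_n+2^{1-n}\}.$$
This defines a nonexpansive mapping of $Q$ into itself. By (i), the mapping $\iota\circ S\circ\pi$ has a fixed point $x$. Put $q=S(\pi x)$. Then $x=\iota q$, and hence $q=S(\pi(\iota q))$. By (4.1),
$$q_n\ge\min\{1,\,q_n+2^{-n}\}\qquad(n\in\mathbb N).$$
Thus $q_n=1$ for all $n$, which contradicts $q\in\ell^2$.

Theorem 4.1 shows that (iii) implies (ii).

Finally, assume (ii), and let $T\colon X\to X$ be nonexpansive. By Lemma 2.2 (iv) and Zorn's lemma, there is a minimal nonempty closed convex set $K$ with $T(K)\subset K$. Fix $o\in K$. By (2.1) and the contraction principle, for each $n\in\mathbb N$ there exists $x_n\in K$ such that
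$$x_n=\tfrac1no\oplus\big(1-\tfrac1n\big)Tx_n.$$
For $y\in K$, (2.1) gives
$$d(x_n,Ty)\le\tfrac1nd(o,Ty)+d(x_n,y).\tag{4.9}$$
Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and put
$$h(y)=\lim_{n\to\mathcal U}\big(d(y,x_n)-d(o,x_n)\big)\qquad(y\in K).$$
This function is convex and continuous, and $h(Ty)\le h(y)$ by (4.9). Its sublevel sets are therefore closed, convex and invariant under $T$. By minimality, each nonempty sublevel set equals $K$. Hence $h$ is constant, and so $h=0$.

Put $r=\lim_{n\to\mathcal U}d(o,x_n)$. If $r=\infty$, then $K$ is equidistant at infinity, contrary to (ii). Thus $r<\infty$, and $\lim_{n\to\mathcal U}d(y,x_n)=r$ for all $y\in K$. For $y,y'\in K$, (2.2) now yields
$$r^2\le r^2-\tfrac14d(y,y')^2.$$
So $K$ consists of one point, which is fixed by $T$. □

The product $X\times Y$ of two Hadamard spaces, with the metric $(d_X^2+d_Y^2)^{1/2}$, is again a Hadamard space.

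**Corollary 4.3.** *The product $X\times Y$ has the fixed point property if and only if both $X$ and $Y$ have it.*

*Proof.* Each factor is isometric to a closed convex subset of the product, which gives the only if part. Suppose that both factors have the fixed point property. We verify Theorem 4.2 (ii) for $X\times Y$.

Let $\{C_n\}$ be a decreasing sequence of nonempty closed convex subsets of $X\times Y$. By Lemma 2.2, the closures of their projections to $X$ have a common point $a$. The sets $C_n'=C_n\cap(B(a,1)\times Y)$ are thus nonempty. In the same way, the closures of the projections of the $C_n'$ to $Y$ have a common point $b$. Lemma 2.1, applied to $C_n\cap(B(a,1)\times B(b,1))$, shows that $\bigcap_nC_n\ne\emptyset$. Hence $X\times Y$ has the minimization property.

Suppose that a closed convex set $K\subset X\times Y$ is equidistant at infinity. Fix $(o,o')\in K$ and a net $\{(a_i,b_i)\}$ in $K$ defining the zero horofunction. Put
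$$r_i=d(o,a_i),\qquad s_i=d(o',b_i),\qquad R_i=(r_i^2+s_i^2)^{1/2}.$$
Passing to a subnet, we may assume that $r_i/R_i\to r$ and $s_i/R_i\to s$. We may also assume that $d(\cdot,a_i)-r_i$ and $d(\cdot,b_i)-s_i$ converge pointwise to convex $1$-Lipschitz functions $h_1$ on $X$ and $h_2$ on $Y$. Since $R_i\to\infty$,
$$0=\lim_i\Big(\sqrt{d(x,a_i)^2+d(y,b_i)^2}-R_i\Big)=rh_1(x)+sh_2(y)\qquad((x,y)\in K).\tag{4.10}$$
As $r^2+s^2=1$, we may suppose by symmetry that $r>0$. Then $r_i\to\infty$.

Let $K_1$ be the closure of the projection of $K$ to $X$. The restriction of $h_1$ to $K_1$ is a horofunction of $K_1$. It is affine, by (4.10) and the convexity of $h_2$. By the minimization property of $X$, both $h_1$ and $-h_1$ attain their minima on $K_1$, so $h_1$ is bounded there. Lemma 3.5 shows that $h_1=0$ on $K_1$. This contradicts Theorem 4.2 for $X$. □

**Remark 4.4.** The minimization property cannot be omitted from Theorem 4.2 (ii). The half-line does not have the fixed point property, although none of its closed convex subsets is equidistant at infinity.

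## 5. Reduction of the fixed point property to the existence of minimizers

In this section we give two assumptions under which the second condition in Theorem 4.2 (ii) can be omitted. The first leads to our other main result.

**Theorem 5.1.** *Let $X$ be a Hadamard space such that $\overline{\operatorname{co}}\,F$ is compact for every finite set $F\subset X$. Then $X$ has the fixed point property if and only if it has the minimization property.*

*Proof.* Let $K\subset X$ be a closed convex set which is equidistant at infinity. By Theorem 4.2 and Lemma 2.2, it suffices to find a decreasing sequence of nonempty closed convex subsets of $K$ with empty intersection.

Fix $y_1\in K$ and put $\varepsilon_n=4^{-n}/(2n)$. Suppose that $y_1,\dots,y_n\in K$ have been chosen, and put
$$C_{k,n}=\overline{\operatorname{co}}\{y_k,\dots,y_n\}\quad(1\le k\le n),\qquad E=C_{1,n}.$$
The set $E$ is compact. By Lemma 3.3, there exists $x\in K$ such that
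$$R=d(x,E)\ge n\quad\text{and}\quad d(x,y)\le R+\varepsilon_n\quad(y\in E).$$
Let $y_{n+1}$ be the point of $[y_n,x]$ at distance $n$ from $y_n$. Then $d(y_{n+1},x)\le R+\varepsilon_n-n$, and so
$$d(y_1,y_{n+1})\ge n-1.\tag{5.1}$$

We claim that
$$d(y_1,C_{k,n+1})\ge d(y_1,C_{k,n})-2^{-n}\qquad(1\le k\le n).\tag{5.2}$$
Write $C=C_{k,n}$. The set
$$H=\{z\in X:d(z,C)\le n,\ \ d(z,C)+d(z,x)\le R+\varepsilon_n\}$$
is closed and convex, and it contains $C$ and $y_{n+1}$. Hence it contains $C_{k,n+1}$. For $z\in H$, we have
$$d(z,C)\ge d(z,E)\ge R-d(z,x)\ge d(z,C)-\varepsilon_n.$$
Since $P_Cz\in E$, (2.3) gives
$$d(P_Ez,P_Cz)^2\le d(z,C)^2-d(z,E)^2\le2n\varepsilon_n=4^{-n}.$$
Since $y_1\in E$, it follows that
$$d(y_1,z)\ge d(y_1,P_Ez)\ge d(y_1,C)-2^{-n}.$$
This proves (5.2).

Now let $D_k$ be the closure of $\bigcup_{n\ge k}C_{k,n}$. The sets $D_k$ are nonempty, closed and convex, and they decrease with $k$. By (5.1) and (5.2),
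$$d(y_1,D_k)\ge d(y_1,y_k)-\sum_{n\ge k}2^{-n}\ge k-3.$$
Therefore $\bigcap_kD_k=\emptyset$. □

**Remark 5.2.** The assumption of Theorem 5.1 passes to closed convex subsets and finite products. It also holds if $X$ is the closure of an upward directed union of locally compact closed convex subsets. Indeed, for each $\varepsilon>0$, a finite set $F$ then lies in the closed $\varepsilon$-neighborhood of a compact convex set. This neighborhood is convex, so it contains $\overline{\operatorname{co}}\,F$, which is therefore totally bounded.

The theorem thus applies to Hilbert spaces, Hilbert balls, complete $\mathbb R$-trees, completions of CAT(0) cube complexes of any dimension, and $\ell^2$-sums of locally compact pointed Hadamard spaces.

Combining Theorems 1.1 and 5.1 with Lemma 2.2, we obtain the following.

**Corollary 5.3.** *Let $X$ be as in Theorem 5.1. Choose one of the two algorithms in Theorem 1.1, an initial point, and parameters satisfying the corresponding condition there. Then $X$ has the fixed point property if and only if the resulting sequence of resolvent values is bounded for every convex $1$-Lipschitz real function $f$ on $X$.*

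Our second assumption is due to Caprace and Lytchak [4]. A Hadamard space has *finite telescopic dimension* if the geometric dimensions of its asymptotic cones, taken with arbitrary base points, are bounded. By Kleiner [17], the geometric dimension of a CAT(0) space is the supremum of the topological dimensions of its compact subsets. This class contains the Gromov hyperbolic Hadamard spaces and those of finite geometric dimension, whether or not they are locally compact.

We use the following consequence of [4, Theorem 1.1]: in a Hadamard space of finite telescopic dimension, if a decreasing sequence of nonempty closed convex sets has empty intersection, then the space contains a geodesic ray.

**Theorem 5.4.** *For a Hadamard space $X$ of finite telescopic dimension, the following are equivalent.*

(i) *$X$ has the fixed point property;*

(ii) *$X$ has the minimization property;*

(iii) *$X$ contains no geodesic ray.*

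*Proof.* The tails of a ray form a decreasing sequence of closed convex sets with empty intersection. Hence (ii) and (iii) are equivalent, by Lemma 2.2 and the result just quoted. By Theorem 4.2, it remains to show that no closed convex set $K\subset X$ is equidistant at infinity.

Suppose that $K$ is such a set. This property is preserved when the metric is multiplied by a positive constant. For each $m\in\mathbb N$, apply Theorem 4.1 to $(X,d/m)$ with $\delta=1/m$. We obtain mappings $\iota^{(m)}$ and $\pi^{(m)}$ such that $\|\pi^{(m)}(\iota^{(m)}q)-q\|\le1/m$ for all $q\in Q$. Since both are nonexpansive for the metric $d/m$,
$$\|q-q'\|-\frac2m\le\frac1md\big(\iota^{(m)}q,\iota^{(m)}q'\big)\le\|q-q'\|\qquad(q,q'\in Q).$$
Consequently, $Q$ embeds isometrically in an ultralimit of the pointed spaces $(X,d/m,\iota^{(m)}0)$. This asymptotic cone contains Euclidean cubes of every dimension, a contradiction. □

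**Remark 5.5.** Theorem 5.4 contains Theorem 1.3 and its extension to Gromov hyperbolic Hadamard spaces. It also covers complete Euclidean buildings of finite rank and complete finite dimensional CAT(0) complexes. The cube $Q$ shows that (iii) does not imply (i) without the assumption on the dimension.
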